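# The Rewards Needed to Answer Hypothetical Questions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poll about a hypothetical question can reward an answer only by comparing it with other answers. We study how large the rewards must be when forming an opinion costs $c$ and every payment lies in $[0,M]$. Opinions are independent draws from an unknown distribution over $N$ answers. The principal knows a class that contains this distribution, possibly the class of all distributions, but not the agents' common prior.

For polls that compare each report with $k$ reports of the same round, we identify a quantity $\kappa$ that governs the answer. It is the least dependence between one opinion and $k$ others, over all priors that leave uncertainty at least $\varepsilon$ in total variation. If $M<c/\kappa$, then for some prior every equilibrium of every such poll has expected error at least $\varepsilon/2$. If $M\ge 300(k+1)c/\kappa$, a single poll has, for every prior, an equilibrium with expected error at most $9\varepsilon$. If the principal holds $k$ sealed honest opinions, $M\ge150c/\kappa$ gives this accuracy in every equilibrium, and a matching lower bound holds. Each agent submits just one answer, and the number of rounds is $O(k\kappa^{-2}\log N\log(2/\varepsilon))$. The polls need not be computationally efficient.

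As consequences, one extra reference report can reduce the necessary reward exponentially. With one reference, a polynomial budget learns exactly what statistical queries learn on classes of bounded density, and strictly more in general.

## 1. INTRODUCTION

Many surveys ask questions whose answers nobody will be able to check:

- Which of these fifty measures would you adopt in a recession?
- How would you rank these policies, none of which has been tried?

Such questions take effort to answer, and they admit so many answers that two respondents will rarely give the same one.

The peer prediction method [15] rewards unverifiable answers when the designer knows the agents' prior. The Bayesian Truth Serum [17] removes this requirement by also asking for a forecast of the other answers. Jurca and Faltings [11] ask what can be done with neither the prior nor the forecasts. They show that strict truthfulness is impossible, and propose *helpful reporting*: agents may lie, provided that their reports move a public statistic towards the true distribution. Their mechanism was later developed as the Peer Truth Serum [5]. Radanovic and Faltings [18] adapt it to obtain, with limited knowledge of the beliefs, an equilibrium with logarithmically many lies.

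These convergence results treat opinions as free, so that an arbitrarily small expected gain is enough. The mechanisms also pay only for exact matches. When opinions are costly and matches are rare, the payments must be enormous. This leaves open a basic question: *which distributions can be learned at all with rewards of a given size?*

We answer it for every class of distributions, up to constant factors in reward and accuracy, for the single-reference payments of [11] and for any fixed number of references. First, we identify the obstacle, which is a prior that leaves the population uncertain although a few opinions look nearly independent (Section 3). Second, we show that this is the only obstacle (Section 4). In the worst case over priors, neither knowing the prior nor asking for longer reports saves more than these constant factors. Third, we evaluate the characterization on several classes and compare it with statistical query learning (Section 5).

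The closest work on bounded rewards optimizes a scoring rule for one forecaster who reports a belief about a verifiable outcome [14], also under uncertainty about her information [3]. Our agents report a single answer, and the objective is the accuracy of the whole poll.

Several ingredients come from earlier work. Our dependence measure is the total variation mutual information of [13]. Paying for progress on held-out data appears in [1]. The combination of a minimax argument with multiplicative weights follows Feldman's characterization of statistical query complexity [6], which draws on [10]. The additional difficulty here is that the updates are chosen by strategic agents whose beliefs the principal does not know.

## 2. THE SETTING

A principal (he) asks a question with a finite set $A$ of $N\ge2$ answers. The *population profile* $\Omega$ is a distribution on $A$. It lies in a closed class $\mathcal C\subseteq\Delta(A)$ known to the principal, and is drawn from a prior $p$ on $\mathcal C$. The prior is common knowledge among the agents and is otherwise arbitrary. In particular, we do not assume the self-predicting condition of [11].

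Given $\Omega$, the agents' opinions are independent with law $\Omega$. Agents are risk neutral and take part once, in one of finitely many finite rounds. An agent (she) sees the *history*, which consists of all reports from earlier rounds. She may then *work*, that is, pay a known cost $c>0$ to learn her opinion. Whether or not she works, she submits a report from a finite set. In the polls we construct, this set is $A$. Every payment lies in $[0,M]$.

We consider two kinds of polls, for $k\ge1$.

- In a **peer poll with $k$ references**, an agent's payment depends on the history, her report, and at most $k$ other reports of her round. The references and payment function may be drawn at random, independently of that round's reports. The principal may also show random numbers privately to agents. The payments of [11] have $k=1$.
- In a **poll with $k$ sealed opinions**, the principal holds $k$ further honest opinions. He uses them only to compute payments after the last round. Payments may depend arbitrarily on these opinions and on all reports. Agents receive no private messages.

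At the end, the principal computes an estimate $\hat\omega\in\Delta(A)$ from the reports. The *error* is $\mathbb E\,d(\hat\omega,\Omega)$, where $d(\mu,\nu)=\frac12\|\mu-\nu\|_1$. Equilibrium means Bayesian Nash equilibrium. We write $\langle f,\mu\rangle=\sum_x f(x)\mu(x)$, so that $d(\mu,\nu)$ is the maximum of $\langle f,\mu-\nu\rangle$ over functions $f$ with values in $[0,1]$.

**Definition 1.** Let $q$ be a prior on $\mathcal C$ with mean $\bar\omega$. Its *spread* and its *dependence* are
$$s(q)=\mathbb E_q\,d(\Omega,\bar\omega),\qquad D_k(q)=d\big(\mathbb E_q[\Omega\otimes\Omega^{\otimes k}],\ \bar\omega\otimes\mathbb E_q[\Omega^{\otimes k}]\big).$$
Set
$$\kappa_k(\varepsilon)=\inf\{D_k(q):s(q)\ge\varepsilon\}.$$

Thus $D_k$ measures how far one opinion is from being independent of $k$ others. We consider only those $\varepsilon>0$ for which some prior has spread at least $\varepsilon$. For other values, $\mathcal C$ has diameter below $2\varepsilon$ and no poll is needed.

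We will use three simple facts. If $Z$ is a tuple of $k$ opinions, then
$$D_k(q)=\mathbb E\,d(\mathbb E[\Omega\mid Z],\bar\omega),\qquad\text{and hence}\qquad D_1(q)\le D_k(q)\le s(q).\tag{1}$$
For any fixed $Q\in\Delta(A)$, convexity gives $d(\bar\omega,Q)\le\mathbb E\,d(\Omega,Q)$. By the triangle inequality,
$$\mathbb E_q\,d(\Omega,Q)\ge s(q)/2.\tag{2}$$
Finally, testing whether two opinions are equal and applying Cauchy–Schwarz gives
$$D_1(q)\ge\sum_a\operatorname{Var}(\Omega_a)\ge4s(q)^2/N.\tag{3}$$
Mixing a prior of spread at least $\varepsilon$ with a point mass yields, by continuity, a prior of spread exactly $\varepsilon$. Therefore $4\varepsilon^2/N\le\kappa_k(\varepsilon)\le\varepsilon$.

## 3. INSUFFICIENT REWARDS

An agent can always invent an opinion by drawing it from the prior mean. If her references can hardly distinguish the invented opinion from a real one, she will not work.

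**Theorem 1.** *If $M<c/\kappa_k(\varepsilon)$, there is a prior on $\mathcal C$ with the following properties, even for polls designed for that prior.*

*(a) Every equilibrium of every peer poll with $k$ references has error at least $\varepsilon/2$.*

*(b) Every poll with $k$ sealed opinions has an equilibrium with error at least $\varepsilon/2$.*

*Proof.* Choose $p$ with $s(p)\ge\varepsilon$ and $MD_k(p)<c$.

(a) Fix an equilibrium, and suppose that almost surely nobody has worked before the current round. Let $X$ consist of the history and all random choices of the principal and the agents. Then $X$ is independent of $\Omega$ and of the current opinions. It determines whether a given agent works. Given $X$, her payment is a function with values in $[0,M]$ of her opinion and at most $k$ other opinions.

Consider the following deviation. Whenever she would have worked, she draws an answer from $\bar\omega$ and proceeds as if it were her opinion. For each such $X$, she saves $c$ and loses at most $MD_k(p)<c$ in expected payment. So in equilibrium she works with probability zero. By induction nobody ever works. The estimate is then independent of $\Omega$, and (2) gives the bound.

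(b) If work is forbidden, the game is finite and has a Nash equilibrium. Now allow one agent to deviate by working. Given all random choices, her payment is a function of her opinion and the $k$ sealed opinions. As in (a), she does better by inventing her opinion. That is a strategy of the restricted game, and so is not profitable. The profile therefore remains an equilibrium, and (2) applies again. ∎

## 4. HELPFUL REPORTING

We now prove the converse. Fix $k$ and $\varepsilon$, and write $\kappa=\kappa_k(\varepsilon)$.

For each uncertain prior, Definition 1 provides a test that detects dependence between opinions. However, the principal does not know which test to use, and the right test changes as the agents learn. He also cannot expect truthful reports. We will use the same function both to reward a report and to update the public statistic. A lie that earns more than the truth is then also more useful.

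The public statistic is a distribution $R$ on $A^k$, which estimates $\Omega^{\otimes k}$. Let $Q$ denote its first marginal. A *menu* is a function $K:A\times A^k\to[0,1]$. By reporting $a$, an agent bets that $R$ underestimates the mean of $K(a,\cdot)$. Her *gain* is $\langle K(a,\cdot),\Omega^{\otimes k}-R\rangle$. Under a prior $q$ with mean $\bar\omega$, an honest report has expected gain
$$h(K,q)=\big\langle K,\ \mathbb E_q[\Omega\otimes\Omega^{\otimes k}]-\bar\omega\otimes R\big\rangle.$$

**Definition 2.** A menu $K$ is *helpful at $R$* if, for every prior $q$ on $\mathcal C$,
$$h(K,q)\ge\varphi\big(\mathbb E_q\,d(\Omega,Q)\big),\qquad\text{where}\quad\varphi(x)=\frac{\kappa}{24\varepsilon}\Big(\min\{x,12\varepsilon\}-\frac{3\varepsilon}2\Big).$$

With such a menu, honesty gains when the statistic is inaccurate and loses little otherwise, whatever the agents believe.

**Theorem 2.** *For every $R\in\Delta(A^k)$ there is a menu that is helpful at $R$.*

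*Proof.* Fix $q$, and put $x(q)=\mathbb E_q\,d(\Omega,Q)$ and
$$V=\max_Kh(K,q)=d\big(\mathbb E_q[\Omega\otimes\Omega^{\otimes k}],\ \bar\omega\otimes R\big).$$
We claim that $V\ge\varphi(x(q))$. This is clear if $V\ge\kappa/2$, because $\varphi<\kappa/2$.

Suppose that $V<\kappa/2$. Taking marginals gives $d(\mathbb E_q\Omega^{\otimes k},R)\le V$ and $d(\bar\omega,Q)\le V$. The first bound and the triangle inequality give $D_k(q)\le2V<\kappa$, so $s(q)<\varepsilon$. The second then gives $x(q)<\varepsilon+\kappa/2\le3\varepsilon/2$. Thus $\varphi(x(q))<0\le V$, which proves the claim.

The function $h(K,q)-\varphi(x(q))$ is continuous and affine in $K$. It is continuous and convex in $q$, since $h$ and $x$ are affine in $q$ and $\varphi$ is concave. The menus form a compact convex set, and so do the priors in the weak topology. By the minimax theorem [21],
$$\max_K\min_q\,[h(K,q)-\varphi(x(q))]=\min_q\max_K\,[h(K,q)-\varphi(x(q))]\ge0.\qquad∎$$

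### 4.1 Convergence

Both of our polls use the following **update scheme**. It has $m$ epochs of $T$ rounds each, where
$$m=\lceil72\ln(1/\varepsilon)\rceil,\qquad T=\lceil11250\,k\ln N/\kappa^2\rceil,\qquad\gamma=\sqrt{8k\ln N/T}.$$

1. At the start of each epoch, reset the statistic to the uniform distribution on $A^k$.
2. In round $t$, announce the statistic $R_t$ and a menu $K_t$ that is helpful at $R_t$. Take one designated report $a_t$ and set
$$R_{t+1}(z)\propto R_t(z)\,e^{\gamma K_t(a_t,z)}.$$
3. After all $mT$ rounds, output a distribution $\hat\omega$ that minimizes $\sum_td(\hat\omega,Q_t)$, where $Q_t$ is the first marginal of the statistic announced in round $t$.

Let $g_t=\langle K_t(a_t,\cdot),\Omega^{\otimes k}-R_t\rangle$ be the gain of the designated report. Hoeffding's lemma gives
$$\mathrm{KL}(\Omega^{\otimes k}\|R_t)-\mathrm{KL}(\Omega^{\otimes k}\|R_{t+1})=\gamma\langle K_t(a_t,\cdot),\Omega^{\otimes k}\rangle-\ln\langle e^{\gamma K_t(a_t,\cdot)},R_t\rangle\ge\gamma g_t-\frac{\gamma^2}8.$$
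The divergence is nonnegative and starts each epoch at no more than $k\ln N$. So, for every sequence of reports and every epoch,
$$\frac1T\sum_{t\in\text{epoch}}g_t\le\sqrt{\frac{k\ln N}{2T}}\le\frac\kappa{150}.\tag{4}$$

Fix the agents' strategies. Let $H_t$ be the history before round $t$, and let $q_t$ be the law of $\Omega$ given $H_t$. Write $h_t=h(K_t,q_t)$ for the expected gain that an honest report would have at $R_t$. The next theorem says that the poll is accurate whenever little is left for honest agents to gain.

**Theorem 3.** *Suppose that for every epoch, almost surely,*
$$\mathbb E\Big[\frac1T\sum_{t\in\text{epoch}}h_t\ \Big|\ \text{history at the start of the epoch}\Big]\le\frac\kappa{48}.\tag{5}$$
*Then the update scheme has error at most $9\varepsilon$.*

*Proof.* Let $x_t=\mathbb E[d(\Omega,Q_t)\mid H_t]$. Since $h_t\ge\varphi(x_t)$, condition (5) gives, with the same conditioning,
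$$\mathbb E\Big[\frac1T\sum_{t\in\text{epoch}}\min\{x_t,12\varepsilon\}\Big]\le2\varepsilon.\tag{6}$$

Call round $t$ *good* if $x_t<12\varepsilon$, and *bad* otherwise. By (6), the fraction of bad rounds in each epoch has conditional mean at most $1/6$. Let $G$ be the event that at most a quarter of all rounds are bad. The Azuma–Hoeffding inequality, applied to the $m$ fractions, shows that $G$ fails with probability at most $e^{-2m/144}\le\varepsilon$.

We finish with the usual argument for a median. The difference $d(\hat\omega,Q_t)-d(\Omega,Q_t)$ is at least $d(\hat\omega,\Omega)-2d(\Omega,Q_t)$, and also at least $-d(\hat\omega,\Omega)$. Use the first bound in good rounds and the second in bad rounds. By the choice of $\hat\omega$, the differences sum to at most zero. On $G$, good rounds outnumber bad ones by at least $mT/2$, so
$$d(\hat\omega,\Omega)\le\frac4{mT}\sum_{t\text{ good}}d(\Omega,Q_t).$$
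Whether $t$ is good is determined by $H_t$. The right side therefore has expectation $\frac4{mT}\mathbb E\sum_{t\text{ good}}x_t$, which is at most $8\varepsilon$ by (6). The complement of $G$ contributes at most $\varepsilon$. ∎

### 4.2 Payments with sealed opinions

It remains to design payments that enforce (5). With sealed opinions, the principal can simply pay each agent for her gain.

**Theorem 4.** *If $M\ge150c/\kappa_k(\varepsilon)$, there is a poll with $k$ sealed opinions such that, for every prior on $\mathcal C$, every equilibrium has error at most $9\varepsilon$. The poll has $mT$ rounds with one agent each, and every report is an element of $A$.*

*Proof.* Let $Z\in A^k$ be the sealed opinions. Run the update scheme, and pay the agent of round $t$
$$\frac M2\Big(1+K_t(a_t,Z)-\langle K_t(a_t,\cdot),R_t\rangle\Big)\in[0,M].$$
The game is finite, so equilibria exist. Fix one, and a history $H_t$ of positive probability.

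Given $\Omega$, the tuple $Z$ is independent of $(H_t,a_t)$. The agent's expected payment is therefore $\frac M2(1+\mathbb E[g_t\mid H_t])$, and her utility is no larger. By working and reporting honestly she would obtain utility $\frac M2(1+h_t)-c$. Hence
$$h_t\le\mathbb E[g_t\mid H_t]+\frac{2c}M\le\mathbb E[g_t\mid H_t]+\frac{2\kappa}{150}.$$
By (4), the left side of (5) is at most $\kappa/50$, and Theorem 3 applies. ∎

The same $k$ opinions serve for the whole poll. For $k=1$, one honest respondent is enough.

### 4.3 Payments with peers only

Without sealed opinions, the references must themselves be paid to work. We split the honest gain into two parts. One can be earned from public information alone, and we obtain it through agreeing reports, as in the lying rounds of [11]. The other comes from the dependence between opinions, and we use it to pay for work.

To isolate the second part, we subtract the score of an independent copy of the reports. Multi-task mechanisms [4, 20] take this copy from another question. We have only one question, so other agents will simulate it.

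**Theorem 5.** *If $M\ge300(k+1)c/\kappa_k(\varepsilon)$, there is a peer poll with $k$ references that has, for every prior on $\mathcal C$, an equilibrium with error at most $9\varepsilon$. The poll has $mT$ rounds with $3k+5$ agents each, and every report is an element of $A$.*

*Proof.* **The poll.** Each round has $k+1$ *workers*, numbered $0,\dots,k$, and $k+2$ pairs of *clerks*. All clerks of the round, and no workers, see the same fresh uniform number $\xi\in[0,1]$. A clerk receives $M$ if her report equals her partner's, and $0$ otherwise. Denote the reports of the first members of the pairs by $a_t,z_0,\dots,z_k$. The report $a_t$ drives the update scheme.

Let $r_0,\dots,r_k$ be the workers' reports. Write $\mathbf r=(r_1,\dots,r_k)$ and $\mathbf z=(z_1,\dots,z_k)$. After the reports are in, the principal tosses a fair coin.

- On heads, each worker receives $MK_t(r_0,\mathbf r)$.
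- On tails, worker $0$ receives $M(1-K_t(r_0,\mathbf z))$, and each other worker receives $M(1-K_t(z_0,\mathbf r))$.

Every payment lies in $[0,M]$ and uses at most $k$ references.

**The equilibrium.** We define the strategies round by round. Fix a history and its posterior $q_t$. At a history of probability zero, use $p$ instead.

A *plan* for a worker is either a fixed report without work, or work followed by a map $A\to A$. For a profile $\sigma$ of plans, let $w(\sigma)$ be the number of workers who work, and put
$$\Gamma(\sigma)=\mathbb E\,K_t(r_0,\mathbf r)-\mathbb E\,K_t(r_0',\mathbf r).$$
Here the reports are generated by $\sigma$ under $q_t$, and $r_0'$ has the law of $r_0$ but is independent of $\mathbf r$. Among the finitely many profiles, choose $\sigma^*$ to maximize
$$\tfrac M2\,\Gamma(\sigma)-c\,w(\sigma).\tag{7}$$

The workers play $\sigma^*$. The clerks do not work. The first pair reports an answer $a_t$ that maximizes $\langle K_t(a,\cdot),\mathbb E_{q_t}\Omega^{\otimes k}-R_t\rangle$. The other pairs use $\xi$ to report a tuple $(z_0,\mathbf z)$ with the law that $(r_0,\mathbf r)$ has under $\sigma^*$. Partners always make the same report.

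Each clerk receives the largest possible payment at no cost, so she cannot improve. Suppose that one worker changes her plan, giving the profile $\sigma$. If she is worker $0$, the law of $\mathbf r$ is unchanged, and $\mathbf z$ is still an independent copy of it. Otherwise the law of $r_0$ is unchanged, and $z_0$ is still an independent copy of it. In both cases her expected payment is $\frac M2(1+\Gamma(\sigma))$. Her utility thus changes exactly as (7) does, and cannot increase. Payments do not depend on later rounds, so these strategies form an equilibrium.

**The error.** Let $\sigma^\circ$ be the profile in which all workers work and report honestly, and let $\bar\omega$ be the mean of $q_t$. By the choice of $a_t$,
$$h_t=\Gamma(\sigma^\circ)+\sum_a\bar\omega_a\langle K_t(a,\cdot),\mathbb E_{q_t}\Omega^{\otimes k}-R_t\rangle\le\Gamma(\sigma^\circ)+\mathbb E[g_t\mid H_t].$$
Since $\sigma^*$ maximizes (7), we have $\Gamma(\sigma^\circ)\le\Gamma(\sigma^*)+2(k+1)c/M$. Therefore
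$$h_t\le\mathbb E[g_t\mid H_t]+\frac\kappa{150}+\Gamma(\sigma^*).\tag{8}$$

We bound the last term by the entropy argument used in correlation rounding [19]. For the analysis only, draw one tuple $Z$ of $k$ extra opinions from $\Omega$, the same tuple for all rounds. Let $I_t$ be the mutual information between $r_0$ and $Z$ given the realized history $H_t$.

Given $H_t$, the pair $(r_0,Z)$ has the same law as $r_0$ together with the opinions of workers $1,\dots,k$. The tuple $\mathbf r$ is a function of those opinions. So $\Gamma(\sigma^*)$ is at most the distance between the conditional law of $(r_0,Z)$ and the product of its marginals. Pinsker's inequality gives $\Gamma(\sigma^*)\le\sqrt{I_t/2}$.

Now condition on the history at the start of an epoch. Each $r_0$ becomes part of the history. By the chain rule, the expected sum of the $I_t$ over the epoch is at most the entropy of $Z$, which is at most $k\ln N$. By Jensen's inequality, the expected average of $\Gamma(\sigma^*)$ over the epoch is at most $\sqrt{k\ln N/(2T)}\le\kappa/150$.

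Together with (4) and (8), this bounds the left side of (5) by $\kappa/50$. Theorem 3 completes the proof. ∎

## 5. EXAMPLES AND CONSEQUENCES

Theorems 1, 4 and 5 reduce questions about the size of rewards to estimates of $\kappa_k$, which involve no game theory.

### 5.1 Unrestricted profiles

Let $\mathcal C=\Delta(A)$, with $N$ even and $\varepsilon\le1/2$. Then
$$\kappa_1(\varepsilon)=4\varepsilon^2/N.$$
The lower bound is (3). For the upper bound we use Paninski's construction [16]. Pair the answers, and give the members of each pair the probabilities $(1\pm2\varepsilon)/N$ in an independent, uniformly random order. The spread is $\varepsilon$. The covariance matrix of $\Omega$ has $2N$ nonzero entries, each of absolute value $4\varepsilon^2/N^2$, so $D_1=4\varepsilon^2/N$.

For small $\varepsilon$, the reward needed with one reference is thus $\Theta(cN/\varepsilon^2)$. Large answer spaces are affordable only when the class has structure.

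### 5.2 The number of references

When opinions are free, it is customary to restrict attention to one reference [18]. With bounded rewards, each additional reference can matter exponentially.

**Theorem 6.** *For every $k\ge1$ and every finite field $F$ with $|F|\ge k(k+1)$, there is a class on $A=F^2$ with*
$$\kappa_k(1/2)\le k/|F|\qquad\text{and}\qquad\kappa_{k+1}(\varepsilon)\ge\varepsilon/2\quad\text{for all }\varepsilon\le1/2.$$

*Proof.* Take the uniform distributions on the graphs of polynomials of degree at most $k$. Under the uniform prior, $\bar\omega$ is uniform and the spread is $1-1/|F|\ge1/2$. Given $k$ opinions, the value of the polynomial at every other point is still uniform. By (1), $D_k\le k/|F|$.

Under any prior $q$, a tuple $Z$ of $k+1$ opinions has distinct first coordinates with probability at least $1/2$. This event is independent of $\Omega$, and on it $Z$ determines $\Omega$. By (1), $D_{k+1}(q)\ge s(q)/2$. ∎

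A related algebraic hierarchy for queries on tuples of samples appears in [7].

### 5.3 Statistical queries

A *statistical query* [12] is a function $f:A\to[0,1]$, answered by an approximation to $\langle f,\omega\rangle$. Let $\mathrm{SQ}(\varepsilon)$ be the least integer $\ell\ge1$ for which some algorithm, asking at most $\ell$ adaptive queries, has expected error at most $\varepsilon$ for every $\omega\in\mathcal C$ and all answers accurate to within $1/\ell$.

Following [7], call $\mathcal C$ *$B$-flat* if some distribution $\nu$ satisfies $\omega\le B\nu$ for all $\omega\in\mathcal C$. For example, if an answer consists of a case drawn from a known distribution together with a yes/no verdict on it, the class is 2-flat.

**Theorem 7.** *(a) Every class satisfies $\kappa_1(\varepsilon)\ge\varepsilon/(4\,\mathrm{SQ}(\varepsilon/4)^3)$.*

*(b) Every $B$-flat class satisfies $\mathrm{SQ}(2\varepsilon)=O(B^4/\kappa_1(\varepsilon)^8)$.*

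*(c) Every $B$-flat class satisfies $\kappa_k(\varepsilon)\le B^{(k+1)/2}\kappa_1(\varepsilon)^{1/4}$.*

*Proof.* (a) Let $\ell=\mathrm{SQ}(\varepsilon/4)$ and $s(q)\ge\varepsilon$. For any query $f$, the test $f\otimes f$ shows that $\operatorname{Var}\langle f,\Omega\rangle\le D_1(q)$. Run the algorithm with the answers $\langle f,\bar\omega\rangle$. Its queries and output are then independent of $\Omega$. By Chebyshev's inequality, all answers are valid for $\Omega$ except with probability at most $\ell^3D_1(q)$. So (2) gives $\varepsilon/2\le\varepsilon/4+\ell^3D_1(q)$.

(b) We adapt Szörényi's use of a maximal nearly orthogonal family [22]. Write $\kappa=\kappa_1(\varepsilon)$ and $\theta=\kappa^2/2$. On the support of $\nu$, let $(u,v)_\nu=\sum_au_av_a/\nu_a$. If $u$ is the difference of two points in the convex hull of $\mathcal C$, then
$$|u_a|\le B\nu_a,\qquad\|u\|_1^2\le(u,u)_\nu\le2B.$$

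Fix $Q$ in this hull. Call $\omega\in\mathcal C$ *far* if $d(\omega,Q)\ge2\varepsilon$. Suppose that $\omega_1,\dots,\omega_n$ are far, and that $u_i=\omega_i-Q$ satisfy $|(u_i,u_j)_\nu|\le\theta$ for $i\ne j$. By Cauchy–Schwarz with weights $\nu\otimes\nu$,
$$W:=\Big\|\frac1n\sum_iu_i\otimes u_i\Big\|_1\le\Big(\frac1{n^2}\sum_{i,j}(u_i,u_j)_\nu^2\Big)^{1/2}\le\theta+\frac{2B}{\sqrt n}.$$

Let $q$ be uniform on the $\omega_i$, let $\Sigma$ be its covariance matrix, and put $v=\bar\omega-Q$. Then $W=\|\Sigma+v\otimes v\|_1$. Since $\Sigma$ is positive semidefinite, testing with $\operatorname{sign}v\otimes\operatorname{sign}v$ gives $\|v\|_1^2\le W$. Consequently $D_1(q)=\frac12\|\Sigma\|_1\le W$.

All the $\omega_i$ are far, so either $d(\bar\omega,Q)\ge\varepsilon$ or $s(q)\ge\varepsilon$. Hence $W\ge\min\{4\varepsilon^2,\kappa\}\ge\kappa^2$, and $n\le16B^2/\kappa^4$.

Take a maximal family of this kind. Every far $\omega$ then satisfies $|(u_i,\omega-Q)_\nu|>\theta$ for some $i$. For $\omega=\omega_i$, this holds because $(u_i,u_i)_\nu\ge16\varepsilon^2$.

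For the unknown $\omega$, the algorithm estimates each $(u_i,\omega-Q)_\nu$ to within $\theta/4$, using one query of tolerance $\theta/(8B)$. If no estimate exceeds $3\theta/4$ in absolute value, then $\omega$ is not far, and it outputs $Q$. Otherwise it has found $u=\pm u_i$ with $(u,\omega-Q)_\nu\ge\theta/2$. It replaces $Q$ by the projection of $Q+\frac\theta{4B}u$ onto the hull, in the norm of $(\cdot,\cdot)_\nu$, and repeats. Each replacement lowers the squared distance to $\omega$ by at least $\theta^2/(8B)$. So there are at most $16B^2/\theta^2=64B^2/\kappa^4$ replacements, which gives the bound.

(c) Fix $q$, and define $L:L^2(q)\to L^2(\nu)$ by $Lw=\mathbb E_q[w(\Omega)(\Omega-\bar\omega)/\nu]$. The operator $LL^*$ has kernel $\operatorname{Cov}(\Omega_a,\Omega_b)/(\nu_a\nu_b)$. This kernel is at most $B^2/4$ in absolute value, and has norm $2D_1(q)$ in $L^1(\nu\otimes\nu)$. The Hilbert–Schmidt bound gives $\|L\|^4\le B^2D_1(q)/2$.

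For $z\sim\nu^{\otimes k}$, put $w_z(\omega)=\omega^{\otimes k}(z)/\nu^{\otimes k}(z)$. Then $\mathbb E_z\|w_z\|^2_{L^2(q)}\le B^k$, and
$$2D_k(q)=\mathbb E_z\|Lw_z\|_{L^1(\nu)}\le\|L\|\,B^{k/2}\le B^{(k+1)/2}D_1(q)^{1/4}.$$
Taking the infimum over priors of spread at least $\varepsilon$ proves (c). ∎

Let "polynomial" mean polynomial in $\log N$ and $1/\varepsilon$, and measure the worst-case total budget in units of $c$. For polynomial $k$, Theorems 1, 4 and 5 show that a family of classes can be learned with a polynomial budget if and only if $1/\kappa_k$ is polynomial. For $B$-flat classes with $B^k$ also polynomial, Theorem 7 shows that this holds if and only if the statistical query complexity is polynomial.

For example, parities on uniform $n$-bit inputs can be learned from $O(n)$ honest answers, but are hard for statistical queries [12]. No poll with $O(\log n)$ references learns them on a polynomial budget.

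### 5.4 Beyond statistical queries

Without flatness, paid agents can reveal more than statistical queries can. The reason is that two answers may be checkable against each other although no fixed statistic of a single answer is informative. The check below is the identity behind Blom's key distribution scheme [2].

**Theorem 8.** *Let $n\ge2$. For each symmetric $n\times n$ matrix $S$ over $\mathbb F_2$, let $\omega_S$ be the law of $(x,Sx)$ with $x$ uniform in $\mathbb F_2^n$. This class satisfies*
$$\kappa_1(\varepsilon)\ge\varepsilon/2\quad\text{for all }\varepsilon\le1/2,\qquad\mathrm{SQ}(1/8)\ge(2^n/80)^{1/3}.$$

*Proof.* Two opinions $(x,y)$ and $(x',y')$ from the same profile always satisfy $x'\cdot y=x\cdot y'$. If they come from $\omega_S$ and $\omega_{S'}$, the identity fails with probability
$$\Pr[x'\cdot(S+S')x=1]=\tfrac12\Pr[Sx\ne S'x]=\tfrac12d(\omega_S,\omega_{S'}).$$
Drawing $S$ and $S'$ independently from any prior $q$ gives $D_1(q)\ge\frac12\mathbb E\,d(\omega_S,\omega_{S'})\ge s(q)/2$.

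For the second bound, let $S$ be uniform. The spread is $(1-2^{-n})^2\ge1/2$. If $x$ and $x'$ are linearly independent, a change of basis shows that $(Sx,Sx')$ is uniform subject to the identity above. Its density with respect to the uniform distribution is thus $1+\chi$, where $\chi=(-1)^{x'\cdot y+x\cdot y'}$.

Let $\psi$ be a query minus its mean under the uniform distribution on $A=\mathbb F_2^{2n}$. The vectors $x,x'$ are dependent with probability at most $3\cdot2^{-n}$. On such pairs, the true conditional mean of $\psi(x,Sx)\psi(x',Sx')$ differs by at most 3 from the value computed with the weight $1+\chi$. Therefore
$$\mathbb E_S\langle\psi,\omega_S\rangle^2\le\mathbb E_{\text{uniform}}[\psi(x,y)\psi(x',y')(1+\chi)]+9\cdot2^{-n}\le10\cdot2^{-n}.$$
The last step uses that $\psi$ has mean zero and that $\chi$ is a Hadamard matrix of order $4^n$, with norm $2^n$.

Now answer each of $\ell$ queries by its uniform mean. As in Theorem 7(a), an algorithm with error at most $1/8$ must satisfy $1/4\le1/8+10\ell^32^{-n}$. ∎

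For this class, one reference, rewards of $O(c/\varepsilon)$ and $O(n\varepsilon^{-2}\log(2/\varepsilon))$ agents suffice. By contrast, any report matches a truthful reference with probability at most $2^{-n}$. A rule that pays only for such matches needs $M\ge2^nc$ to repay work.

## 6. DISCUSSION

The two upper bounds offer different guarantees. Theorem 4 covers every equilibrium, but needs honest opinions. Theorem 5 needs none, but establishes only that a good equilibrium exists. Like the equilibrium of [11], it relies on the common prior for coordination, and we do not claim that it is strict. Some such limitation is unavoidable, since an agent has no reason to work if no other report carries information. Gao, Wright and Leyton-Brown [9] discuss the related role of limited ground truth under costly effort.

The characterization compares error $\varepsilon/2$ with error $9\varepsilon$, and we have not optimized the constants. For peer polls, the bounds on the reward also differ by a factor of order $k$. We do not know whether this factor can be removed while keeping the number of rounds polynomial. We make no claim that the number of rounds is optimal.

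Our lower bounds concern the largest possible payment. They therefore bound the worst-case budget considered in [11], but not the expected budget. Theorem 1(a) also relies on references from the same round, because a report from a later round could summarize many opinions.

Finally, helpful menus come from a minimax argument. For a finite class they can be computed by convex optimization, but the problem has $N^{k+1}$ variables. It would be useful to find succinct menus for rankings and other structured answers. The geometric description of minimal mechanisms in [8] may help here.

## 7. CONCLUSION

Helpful reporting asks for an accurate result and allows individual answers to be false. We have shown that this freedom is enough to reach the limit set by the cost of effort. For a fixed number of references, and up to constant factors in reward and accuracy, a class can be learned with rewards of size $M$ exactly when every uncertain prior on it gives one opinion a dependence of order at least $c/M$ on its references. The principal can reach this limit without knowing the prior and without asking any agent for more than one answer.
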